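# Reliable Satisfaction of Temporal Logic Specifications via Robustness Maximization: A Sharp Exponential Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for signal temporal logic tasks are often trained to maximize expected robustness, in the hope that the task is then accomplished with high probability. We determine how far this hope is justified. Let the system be driven by Gaussian noise with open-loop gain $\sigma$, and let $\rho^*>0$ be the optimal expected robustness. We prove that every policy attaining $\rho^*$ violates the formula with probability at most $\frac94\exp(-\sqrt{\pi/2}\,\rho^*/\sigma)$. This holds for every formula, horizon and dimension, and requires no regularity of the policy. An $\varepsilon$-optimal policy adds at most $\sqrt{\pi/2}\,\varepsilon/\sigma$. The bound is attained within a factor of 12 by an affine system with two actions, in which another policy never fails. In contrast, we prove an isoperimetric inequality for controlled systems, which shows that probability maximization always attains a Gaussian rate. A suitable bonus for satisfaction recovers that rate at a vanishing cost in expected robustness.

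## I. Introduction

We study how often a controller that maximizes expected robustness fails its task. Think of an aerial vehicle that must land in a gusting crosswind before its battery runs down. The task can be written in signal temporal logic (STL), whose *robustness degree* assigns a signed margin to each trajectory [3], [4]. Suppose that training has produced an optimal policy whose average margin is five standard deviations of the wind. One might expect it to fail about three times in ten million flights. We show that it can fail a thousand times more often, and that it cannot do much worse than that.

Jones, Aksaray, Kong, Schwager and Belta [1] proposed expected robustness as an objective for reinforcement learning, and it has been used widely since (e.g., [2], [5]). They argued that, for a certain class of systems, its maximizer also maximizes the probability of satisfaction. That statement is false under their assumptions (Section VII-A). The two objectives are known to differ in general. Krsmanovic and Finkbeiner [6], for instance, derive a bound on the satisfaction probability from an expected robustness-based return, and point out that it is loose for stochastic systems. To our knowledge, the reliability that is implied by optimality itself has not been determined.

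For a fixed input sequence, robustness is a Lipschitz function of the noise, so Gaussian concentration applies [7]. Similar bounds hold for Lipschitz closed loops [8]. An optimal policy, however, switches discontinuously between actions. Martingale methods tolerate this, and give variance and tail bounds for cumulative rewards [9], [10]. Applied step by step to our problem they give $\exp(-\rho^{*2}/(2T\sigma^2))$, which is vacuous for a long horizon $T$. Adapted transport inequalities compare optimal values under different noise laws [11], [12], but the entropy bound behind them gives only order $\sigma^2/\rho^{*2}$ here. Bartl and Tangpi [13] prove a Gaussian transport inequality for the value process of an optimal stopping problem. We will see that the payoff actually collected behaves differently.

In this paper, we find the worst case over all systems with noise gain at most $\sigma$ and $\rho^*\ge\rho>0$. For robustness maximization, the worst violation probability lies between
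$$\tfrac15e^{-\kappa\rho/\sigma}\quad\text{and}\quad\tfrac94e^{-\kappa\rho/\sigma},\qquad \kappa=\sqrt{\pi/2}. \tag{1}$$
For probability maximization we compute the worst case exactly, and it is asymptotic to the normal tail at $\rho/\sigma$. We then show how to obtain the Gaussian exponent while keeping nearly all of the expected robustness. The upper bounds use only that the payoff is Lipschitz in the noise for each fixed action sequence, so they also apply to other problems of stochastic control and optimal stopping.

## II. Signal Temporal Logic and Robustness

A signal $s$ has value $s^t\in\mathbb R^n$ at the integer time $t$, and $s^{t_1:t_2}$ denotes a segment of it. Formulae are built from predicates $f(s)<b$ using negation, conjunction, and the operators $F_{\mathcal I}$ (eventually), $G_{\mathcal I}$ (always) and $U_{\mathcal I}$ (until). Here $\mathcal I$ is a nonempty bounded interval of nonnegative integers. The robustness degree is given by
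$$\begin{aligned}
r(s,f<b,t)&=b-f(s^t),\\
r(s,\neg\phi,t)&=-r(s,\phi,t),\\
r(s,\phi_1\wedge\phi_2,t)&=\min\big(r(s,\phi_1,t),r(s,\phi_2,t)\big),\\
r(s,F_{\mathcal I}\phi,t)&=\max_{t'\in t+\mathcal I}r(s,\phi,t'),\\
r(s,\phi_1U_{\mathcal I}\phi_2,t)&=\max_{t'\in t+\mathcal I}\min\Big(r(s,\phi_2,t'),\min_{t\le t''<t'}r(s,\phi_1,t'')\Big),
\end{aligned}$$
with $G_{\mathcal I}=\neg F_{\mathcal I}\neg$. We fix a formula $\phi$ that is determined by $s^{0:T}$ and write $r=r(s,\phi,0)$. The signal satisfies $\phi$ if $r>0$ and violates it if $r<0$.

**Example 1.** Let $s=(x,y,z)$. Here $x$ is a crosswind and $y$ is the largest crosswind that the vehicle can still withstand. The counter $z$ starts at $0$ and increases by $2L>0$ after each landing command. The task is
$$\phi=F_{[0,T)}\psi,\qquad \psi=(x<y)\wedge(-x<y)\wedge(z<L)\wedge F_{[1,2)}(z>L).$$
In words, the first landing command must be given at a time when $|x|<y$. This formula belongs to the fragment studied in [1].

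## III. Models for Control under Noise

### A. Systems with Bounded Noise Gain

The state starts at a fixed $s^0$ and evolves as
$$s^{t+1}=g_t(s^t,a^t,w^{t+1}),\qquad 0\le t<T.$$
The maps $g_t$ are Borel, the actions belong to a finite set $Act$, and $w^1,\dots,w^T$ are independent standard Gaussian vectors in $\mathbb R^d$. An action sequence $a$ and a noise sequence $w$ determine a trajectory $s(a,w)$, whose robustness we denote by $R(a,w)$.

**Assumption 1.** There is a number $\sigma>0$, the *noise gain*, with the following property. For every fixed $a\in Act^T$, every $t$, and every predicate function $f$ of $\phi$, the map $w\mapsto f(s^t(a,w))$ is $\sigma$-Lipschitz for the Euclidean norm on $\mathbb R^{dT}$.

This assumption is in force except in Section VII-A. Minima, maxima and sign changes preserve Lipschitz constants, so
$$|R(a,w)-R(a,w')|\le\sigma|w-w'|. \tag{2}$$

For affine dynamics and predicates, the least such $\sigma$ is the largest open-loop standard deviation of a predicate. If $g_t=h(s,a)+bw$, where $h(\cdot,a)$ is $\lambda$-Lipschitz with $\lambda<1$, and the predicates are $1$-Lipschitz, then $\sigma=|b|/\sqrt{1-\lambda^2}$ works for every horizon. Noise that is a Lipschitz image of a Gaussian, such as uniform noise, can be absorbed into $g_t$.

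**Example 1 (cont'd).** Let $c=1/\kappa=\sqrt{2/\pi}$, and fix $\rho,\Delta>0$. The actions are $0$ (wait) and $1$ (land). We take $s^0=(c,\rho+c,0)$ and
$$x^{t+1}=e^{-\Delta}x^t+\sqrt{1-e^{-2\Delta}}\,w^{t+1},\qquad y^{t+1}=y^t-c\Delta,\qquad z^{t+1}=z^t+2La^t.$$
For fixed actions, $y$ and $z$ are deterministic and $x^t$ has variance below $1$. Thus $\sigma=1$ is a noise gain for all $\Delta$, $T$ and $L$.

### B. Policies and Dynamic Programming

A *policy* chooses $a^t$ as a Borel function of $s^{0:t}$ and of an independent random seed. This includes the $\tau$-MDP policies of [1], which see only the time and the last $\tau$ regions visited in a partition of the state space. In the proofs we also use controllers that know more.

**Definition 1.** An *informed controller* consists of a filtered probability space, a $d$-dimensional Brownian motion $(B_u)_{0\le u\le T}$ for its filtration $(\mathcal F_u)$, and $\mathcal F_t$-measurable actions $a^t$. Its noise is $w^t=B_t-B_{t-1}$.

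Let $J(a,w)$ be a Borel payoff that grows at most exponentially in $|w|$. Put $V_T=J$ and, with $W$ a standard Gaussian vector,
$$Q_t(a^{0:t},w^{1:t})=E\,V_{t+1}(a^{0:t},w^{1:t},W),\qquad V_t(a^{0:t-1},w^{1:t})=\max_{a^t}Q_t. \tag{3}$$
Along any informed controller $V_t$ is a supermartingale. It is a martingale exactly when the actions are almost surely *greedy*, i.e., attain the maximum in (3).

If $J$ is a function of the trajectory, backward induction shows that $Q_t$ is a function of $(s^{0:t},a^t)$. Hence a deterministic policy attains $V_0$, and no informed controller exceeds it. Minimization is treated in the same way.

## IV. Problem Formulation

We compare the two objectives of [1], taken over all policies.

**Problem 1 (Probability).** Find a policy $\mu_{mp}$ that maximizes $\Pr[s\models\phi]$.

**Problem 2 (Robustness).** Find a policy $\mu_{mr}$ that maximizes $E[r]$.

Let $\rho^*$ be the optimal value of Problem 2. For a policy or informed controller $\mu$, define
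$$\varepsilon(\mu)=\rho^*-E_\mu[r]\ge0,\qquad \delta(\mu)=\Pr\nolimits_\mu[s\not\models\phi].$$
For a learned $\tau$-MDP policy, $\varepsilon(\mu)$ collects the losses due to the partition, the finite window, and incomplete training. It need not vanish with more training, since optimal policies may have to remember a running maximum [14].

**Problem 3 (Reliability).** Given only $\rho^*$ and $\sigma$, determine how large $\delta(\mu_{mr})$ and $\delta(\mu_{mp})$ can be.

Below, $N$ is a standard normal variable and $\Phi$ is its distribution function. We set $C=4e^{-\gamma}<9/4$, where $\gamma$ is Euler's constant.

## V. Reliability of Robustness Maximization vs. Probability Maximization

### A. Robustness Maximization: An Exponential Bound

**Proposition 1.** For every policy $\mu$ and every $x\ge0$,
$$\Pr\nolimits_\mu[r\le\rho^*-x]\le Ce^{-\kappa x/\sigma}+\frac{\kappa\,\varepsilon(\mu)}{\sigma}.$$
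In particular, if $\rho^*>0$, every solution of Problem 2 has $\delta(\mu_{mr})\le Ce^{-\kappa\rho^*/\sigma}$.

*Proof.* Let $D=\{r\le\rho^*-x\}$ have probability $\delta>0$, and put $\delta_0=Ce^{-\kappa x/\sigma}$. Proposition 2 below gives
$$x\delta\le\varepsilon(\mu)+\frac\sigma\kappa\,\delta\ln\frac C\delta,$$
which rearranges to $\delta\ln(\delta/\delta_0)\le\kappa\varepsilon(\mu)/\sigma$. The left side is at least $\delta-\delta_0$. ∎

The idea behind the next result is that a controller can pretend that a bad event will not happen. The price is a perturbation of the noise, namely the Föllmer drift [15], [16].

**Proposition 2.** Run a policy $\mu$ with $w^t=B_t-B_{t-1}$. Let $D$ be an event of probability $\delta$ that is determined by $B$ and the seed. Then
$$E[(\rho^*-r)1_D]\le\varepsilon(\mu)+\frac\sigma\kappa\,\delta\ln\frac C\delta .$$

*Proof.* With $A=D^c$, the claim is equivalent to
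$$E[(r-\rho^*)1_A]\le\frac\sigma\kappa\,\delta\ln\frac C\delta. \tag{4}$$
The right side, read as $0$ at $\delta=0$, is concave in $\delta$. We may therefore condition on the seed and work in the filtration of $B$. The cases $\delta\in\{0,1\}$ are immediate. Otherwise let $\ell=-\ln(1-\delta)$ and $\tilde P=\Pr[\,\cdot\mid A]$.

By martingale representation, $q_u=\Pr[A\mid\mathcal F_u]$ is continuous and $dq_u=\xi_u\cdot dB_u$ for a predictable $\xi$. Under $\tilde P$, the process $q$ is strictly positive and ends at $1$. Define
$$v_u=\frac{\xi_u}{q_u},\qquad \tilde B_u=B_u-\int_0^uv_{u'}\,du',\qquad H_u=\int_0^u|v_{u'}|^2du'.$$
Girsanov's theorem for an absolutely continuous change of measure [17, Ch. VIII] shows that $\tilde B$ is an $(\mathcal F_u)$-Brownian motion under $\tilde P$.

Let $\tilde w^t=\tilde B_t-\tilde B_{t-1}$. The original actions, together with $\tilde B$, form an informed controller under $\tilde P$. Hence $\tilde E\,R(a,\tilde w)\le\rho^*$. The Cauchy–Schwarz inequality on each unit interval gives $|w-\tilde w|^2\le H_T$. By (2),
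$$E[(r-\rho^*)1_A]=e^{-\ell}\big(\tilde E\,R(a,w)-\rho^*\big)\le\sigma e^{-\ell}\,\tilde E\sqrt{H_T}. \tag{5}$$

The law of $H_T$ depends only on $\ell$. Indeed, by Itô's formula and the Dambis–Dubins–Schwarz time change [17, Ch. V], there is a Brownian motion $\beta$, possibly on an extension of the space, such that under $\tilde P$
$$\ln q_u=-\ell+\beta(H_u)+\tfrac12H_u .$$
Since $q\le1$ and $q_T=1$, the path $\beta(h)+h/2$ is at most $\ell$ on $[0,H_T]$ and equals $\ell$ at $H_T$. Almost surely, such a path exceeds $\ell$ immediately after first reaching it. Thus $H_T$ is its first passage time, which has density
$$\frac{\ell}{\sqrt{2\pi h^3}}\exp\Big(-\frac{(\ell-h/2)^2}{2h}\Big),\qquad h>0.$$

Substitute $h=2\ell e^y$, and use $\ell e^{-\ell/2}\le1-e^{-\ell}=\delta$ and $\cosh y\ge e^y/2$. This gives
$$e^{-\ell}\,\tilde E\sqrt{H_T}=\frac{\ell e^{-\ell/2}}{\kappa}\int_0^\infty e^{-(\ell/2)\cosh y}\,dy\le\frac\delta\kappa\int_{\ell/4}^\infty\frac{e^{-y}}y\,dy. \tag{6}$$
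Finally, consider the function
$$\ell\mapsto\int_{\ell/4}^\infty \frac{e^{-y}}y\,dy+\ln(1-e^{-\ell}).$$
It tends to $\ln4-\gamma=\ln C$ as $\ell\downarrow0$. Its derivative is $1/(e^\ell-1)-e^{-\ell/4}/\ell$, which is negative because $1/(e^\ell-1)\le e^{-\ell/2}/\ell$. The last integral in (6) is therefore at most $\ln(C/\delta)$, and (4) follows from (5). ∎

The usual transport argument would bound $\tilde E\sqrt{H_T}$ by $(\tilde EH_T)^{1/2}=\sqrt{2\ell}$, which is of order $\sqrt\delta$. The exact value is of order $\delta\ln(1/\delta)$, and this difference produces the exponential tail. The time change is classical, and is applied to entropy production in [18]. Fractional moments of a quadratic variation play a related role in [19].

### B. Probability Maximization: A Gaussian Bound

Let $p(\theta)=\max_\mu\Pr_\mu[r>\theta]$, and let
$$\Psi(z)=\int_{-\infty}^z\Phi(y)\,dy=z\Phi(z)+\Phi'(z).$$
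This is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

**Proposition 3.** For all $\theta\in\mathbb R$ and $h>0$,
$$p(\theta-h)\ge\Phi\big(\Phi^{-1}(p(\theta))+h/\sigma\big). \tag{7}$$
Consequently, if $\rho^*>0$, then
$$\delta(\mu_{mp})\le\Phi\big(-\Psi^{-1}(\rho^*/\sigma)\big). \tag{8}$$
For every $\rho^*,\sigma>0$, some system attains equality in (8).

With a single action, (7) is the Gaussian isoperimetric inequality [7]. With several actions, its two sides may be attained by different policies. Since $0<\Psi(z)-z<\Phi'(z)$ for $z>0$, the right side of (8) is asymptotic to $\Phi(-\rho^*/\sigma)$ as $\rho^*/\sigma\to\infty$.

*Proof.* For $\eta>0$, define
$$p_\eta(\theta)=\max_\mu E_\mu\Phi\big((r-\theta)/\eta\big).$$
This is a Lipschitz function with values in $(0,1)$. Fix a point $\theta$ of differentiability and a policy that is optimal at $\theta$, and write $Z=(r-\theta)/\eta$. As the threshold varies, the value of this fixed policy stays below $p_\eta$ and touches it at $\theta$. Hence $p_\eta'(\theta)=-E\Phi'(Z)/\eta$.

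Let $I=\Phi'\circ\Phi^{-1}$. The payoff $J=\Phi(Z)$ has $I(J)=\Phi'(Z)$ and $|\nabla J|\le\sigma\Phi'(Z)/\eta$. Part (iii) of Proposition 4 below gives
$$I(p_\eta(\theta))\le-\sqrt{\eta^2+\sigma^2}\;p_\eta'(\theta).$$
Thus $(\Phi^{-1}\circ p_\eta)'\le-(\eta^2+\sigma^2)^{-1/2}$ almost everywhere. For $0<b<h/2$, integration yields
$$p_\eta(\theta-h+b)\ge\Phi\Big(\Phi^{-1}(p_\eta(\theta-b))+\frac{h-2b}{\sqrt{\eta^2+\sigma^2}}\Big).$$
Directly from the definitions,
$$p_\eta(\theta-b)\ge p(\theta)-\Phi(-b/\eta),\qquad p_\eta(\theta-h+b)\le p(\theta-h)+\Phi(-b/\eta).$$
Letting $\eta\downarrow0$ and then $b\downarrow0$ proves (7).

For (8) we may assume $p(0)<1$, and $\rho^*>0$ implies $p(0)>0$. Put $z=\Phi^{-1}(p(0))$. By (7), $p(h)\le\Phi(z-h/\sigma)$ for $h>0$, so
$$\rho^*\le\int_0^\infty p(h)\,dh\le\sigma\Psi(z).$$
Since $\delta(\mu_{mp})\le1-p(0)=\Phi(-z)$, this proves (8).

For equality, take $s^0=0$, $s^1=\sigma(z+w^1)$ and $\phi=F_{[0,2)}(s>0)$, with $z$ arbitrary. Then $r=\sigma(z+w^1)^+$ has mean $\sigma\Psi(z)$, and the violation probability is $\Phi(-z)$. ∎

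We use three classical inequalities for a locally Lipschitz function $J$ of a standard Gaussian vector. Write $\operatorname{Ent}J=E[J\ln J]-EJ\ln EJ$.

- (i) Poincaré [20]: $\operatorname{Var}J\le E|\nabla J|^2$.
- (ii) Gross [21]: if $J>0$, then $\operatorname{Ent}J\le\frac12E[|\nabla J|^2/J]$.
- (iii) Bobkov [22]: if $0<J<1$, then $I(EJ)\le E\sqrt{I(J)^2+|\nabla J|^2}$.

All three remain true under optimal feedback, with no term for the derivative of the policy. The proof combines their standard tensorization with the envelope principle [23].

**Proposition 4.** Let each $J(a,\cdot)$ be locally Lipschitz, with $J$ and its gradient growing at most exponentially. Choose the actions greedily in (3), or in its minimizing version. Then (i)–(iii) hold for the realized payoff $J$, where $\nabla J$ is the gradient in $w$ with the realized action sequence held fixed.

*Proof.* Write $\nabla_j$ for the gradient in $w^j$, and $E_t$ for expectation given the seed and $w^{1:t}$. For fixed actions, $V_t$ and $Q_t$ inherit the regularity and growth of $J$. By Rademacher's theorem, Fubini's theorem and dominated convergence, $\nabla_jQ_t=E_t\nabla_jV_{t+1}$ almost everywhere for $j\le t$.

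At a point where $a^t$ is greedy, $V_t-Q_t$ attains its extreme value $0$. The gradients of $V_t$ and $Q_t$ therefore agree there whenever both exist. There are finitely many action sequences and $w$ has a density, so almost surely along the run
$$V_t=E_tJ,\qquad\nabla_jV_t=E_t\nabla_jJ\quad(j\le t). \tag{9}$$

Given the past up to time $t-1$, the actions $a^{0:t-1}$ are fixed. Then $V_t$ is a locally Lipschitz function of $w^t$ alone, to which the classical inequalities apply. Summing conditional variances and using (9) with Jensen's inequality gives
$$\operatorname{Var}J\le\sum_tE|\nabla_tV_t|^2\le E|\nabla J|^2.$$
Summing conditional entropies and using the joint convexity of $(g,v)\mapsto|g|^2/v$ gives
$$\operatorname{Ent}J\le\frac12\sum_tE\frac{|\nabla_tV_t|^2}{V_t}\le\frac12E\frac{|\nabla J|^2}J.$$

For (iii), let $Z_t=\big(I(V_t)^2+\sum_{j\le t}|\nabla_jV_t|^2\big)^{1/2}$. Bobkov's inequality in $w^t$ reads
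$$I(V_{t-1})\le E_{t-1}\big(I(V_t)^2+|\nabla_tV_t|^2\big)^{1/2}.$$
Together with (9) and the convexity of the Euclidean norm, it gives $Z_{t-1}\le E_{t-1}Z_t$. Hence $Z_0\le EZ_T$, which is (iii). ∎

In particular, every solution of Problem 2 has $\operatorname{Var}r\le\sigma^2$, the same bound as for an open-loop input.

## VI. Control Synthesis to Recover the Gaussian Rate

### A. A Bonus for Satisfaction

A familiar practical device is to add a reward for satisfying the formula. We give a size for this reward under which the guarantees of Propositions 1 and 3 can nearly be combined. It depends only on $\sigma$ and on a lower bound $m$ for $\rho^*$.

**Proposition 5.** Let $0<m<\rho^*$, and set
$$\Lambda=\tfrac m2e^{m^2/(2\sigma^2)},\qquad\delta_0=Ce^{-\kappa(\rho^*-m)/\sigma}.$$
Every policy $\mu$ that maximizes $E[r]+\Lambda\Pr[s\models\phi]$ satisfies
$$\varepsilon(\mu)\le m\delta_0,\qquad\delta(\mu)\le2\delta_0e^{-m^2/(2\sigma^2)}.$$

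For example, take $\sigma=1$ and $m=\rho^*-\sqrt{\rho^*}$. As $\rho^*\to\infty$, we get $\varepsilon(\mu)\to0$ and $\delta(\mu)\le\exp(-(1-o(1))\rho^{*2}/2)$. By Proposition 3, no policy can guarantee a better leading exponent.

*Proof.* We construct an informed controller for comparison. Run a deterministic $\mu_{mr}$ with $w^t=B_t-B_{t-1}$. The martingale $M_u=E[r\mid\mathcal F_u]$ is continuous and starts at $\rho^*$. Let $S$ be the first time at which it equals $m$, and let $D=\{S\le T\}$. Optional stopping gives
$$E[(\rho^*-r)1_D]=(\rho^*-m)\Pr[D],$$
so $\Pr[D]\le\delta_0$ by Proposition 2. Outside $D$ we have $r>m>0$.

Let $\lambda=m/\sigma^2$, and let $\mu_\lambda$ be greedy at every history for minimizing $Ee^{-\lambda r}$. The controller $\mu'$ follows $\mu_{mr}$ at times $t<S$ and $\mu_\lambda$ at times $t\ge S$. Denote its robustness by $r'$. Outside $D$, $r'=r$.

On $D$, condition on $\mathcal F_S$ and put $t=\lceil S\rceil$. Then $a^{0:t-1}$ and $w^{1:t-1}$ are fixed, and we may write
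$$w^t=B_S-B_{t-1}+\sqrt{t-S}\,W$$
with $W$ standard Gaussian. What remains is a problem of the form (3), whose payoff is $\sigma$-Lipschitz in $(W,w^{t+1:T})$. Its optimal expected payoff is at least $M_S=m$, and $\mu_\lambda$ is optimal for its exponential criterion. Proposition 6 below gives
$$E[e^{-\lambda r'}\mid\mathcal F_S]\le e^{-\lambda m+\lambda^2\sigma^2/2}=e^{-m^2/(2\sigma^2)}\quad\text{on }D.$$
By the inequalities of Markov and Jensen, on $D$ we have
$$\Pr[r'\le0\mid\mathcal F_S]\le e^{-m^2/(2\sigma^2)},\qquad E[r'\mid\mathcal F_S]\ge m/2.$$

The policy $\mu$ does at least as well as $\mu'$ for its own objective. Therefore
$$\varepsilon(\mu)+\Lambda\delta(\mu)\le\varepsilon(\mu')+\Lambda\delta(\mu')\le\tfrac m2\delta_0+\tfrac m2\delta_0 .$$
Both terms on the left are nonnegative, which gives both bounds. ∎

### B. The Exponential Criterion

**Proposition 6.** Let $R$ be any payoff satisfying (2), and let $\rho^*$ be its value in (3). For every $\lambda>0$, the minimal value $\mathcal Z(\lambda)$ of $Ee^{-\lambda R}$ satisfies
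$$\mathcal Z(\lambda)\le\exp(-\lambda\rho^*+\lambda^2\sigma^2/2).$$

*Proof.* We follow Herbst's argument [20], with a controller that changes with $\lambda$. The function $\mathcal Z$ is positive and locally Lipschitz. Where it is differentiable, the touching argument of Proposition 3 gives $\mathcal Z'(\lambda)=-E[Re^{-\lambda R}]$ under an optimal controller. Part (ii) of Proposition 4 then gives
$$\lambda\mathcal Z'-\mathcal Z\ln\mathcal Z\le\tfrac12\lambda^2\sigma^2\mathcal Z.$$
That is, $(\lambda^{-1}\ln\mathcal Z)'\le\sigma^2/2$ almost everywhere. Comparison with a controller attaining $\rho^*$ gives $\limsup_{\lambda\downarrow0}\lambda^{-1}\ln\mathcal Z(\lambda)\le-\rho^*$. Integration completes the proof. ∎

This also yields a guarantee for the additive objective of Aksaray et al. [2]. For $\phi=G_{[0,k)}\psi$, they minimize the expectation of $\sum_{t<k}e^{-\lambda r(s,\psi,t)}$. That sum lies between $e^{-\lambda r}$ and $ke^{-\lambda r}$. If $\lambda=\rho^*/\sigma^2>0$, a minimizer over all policies therefore violates $\phi$ with probability at most $k\exp(-\rho^{*2}/(2\sigma^2))$.

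## VII. Case Study

We treat two systems analytically. The first concerns the equivalence asserted in [1]. The second shows that Proposition 1 is sharp.

### A. Case Study 1: Reachability on Five Regions

Proposition 1 of [1] asserts that $\mu_{mr}$ maximizes the probability of eventually satisfying $\psi$ under three assumptions:

- The $\tau$-state determines whether $\psi$ holds.
- Robustness is bounded.
- States closer to the satisfying set in graph distance have stochastically larger robustness.

Take $\tau=1$ and regions $0,\dots,4$, on which $\psi$ has robustness $-3,-1,-1,-5,1$, respectively. The edges are $\{0,1\},\{0,2\},\{0,3\},\{1,4\},\{2,4\}$. The distances to region $4$ are $2,1,1,3,0$, so all three assumptions hold.

The system starts in region $0$ and makes two moves. From region $0$, the first action leads to region $1$. The second leads to region $2$ with probability $0.4$ and to region $3$ otherwise. Under either action, region $1$ leads to region $4$ with probability $0.1$ and to itself otherwise. Regions $2,3,4$ lead to regions $4,0,2$, respectively.

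The first action has expected robustness $-0.8$ and satisfaction probability $0.1$. The second has $-1.4$ and $0.4$. Thus the two optimal policies differ. The argument in [1] varies the satisfaction probability while holding fixed certain conditional distributions that also depend on the policy.

### B. Case Study 2: Landing in a Crosswind

We return to Example 1, where $\sigma=1$. Let $\mu_0$ be the policy that commands a landing exactly when $x^t\le0$ or $t=T-1$.

**Proposition 7.** For every $\rho>0$, there are $\Delta$, $T$ and $L$ for which the following hold.

1. Landing at once gives $r=\rho$ on every run. Hence $\delta(\mu_{mp})=0$. Moreover, $\rho\le\rho^*\le\rho+c$.
2. Every policy $\mu$ with $E_\mu[r]\ge E_{\mu_0}[r]$ has $\delta(\mu)\ge\frac15e^{-\kappa\rho}$.

Part 2 applies to every solution of Problem 2. It also applies to the best $\tau$-MDP policy for any $\tau\ge1$ and any partition that separates $x>0$ from $x\le0$, since $\mu_0$ is such a policy. Rescaling the state and $L$ gives the lower bound in (1) for every $\sigma$.

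*Proof.* Let $K=\rho+c$ and $Y^t=y^t-|x^t|\le K$. For an integer $k$, take $\Delta=1/k$ and $T=k^2+1$. Choose $L\ge K$ so large that
$$E\big(-L-\min_{t<T}Y^t\big)^+\le1/k.$$
Let $t_*$ be the time of the first landing command, or $T-1$ if there is none. The robustness of $\psi$ is $Y^t$ at the first command and at most $-L$ at all other times. Hence
$$r\le\max(Y^{t_*},-L),\qquad r\ge Y^{t_*}\ \text{ if }a^{t_*}=1. \tag{10}$$
Since $Y^0=\rho$, part 1 follows. We prove part 2 for all sufficiently large $k$.

Realize $x^t=X_{t\Delta}$ for every $k$ using the single Ornstein–Uhlenbeck process
$$X_u=e^{-u}\big(c+\beta(e^{2u}-1)\big),$$
where $\beta$ is a Brownian motion. Each policy gives a stopping time $\nu=t_*\Delta\le k$ for the filtration generated by $X$ and the seed. Let $\nu_k$ be the stopping time of $\mu_0$, and put $\Gamma(\nu)=E[c\nu+|X_\nu|]$. By (10),
$$E_\mu[r]\le K-\Gamma(\nu)+1/k,\qquad E_{\mu_0}[r]\ge K-\Gamma(\nu_k). \tag{11}$$

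*Step 1: It pays to wait until the wind vanishes.* Let $\zeta$ be the first zero of $X$. A Brownian motion started at $x$ first reaches $0$ at a time distributed as $x^2/N^2$. So if $X$ is started at $x$, then $\zeta$ is distributed as $\frac12\ln(1+x^2/N^2)$. Call its mean $\chi(x)$. For $x>0$,
$$\chi'(x)=E\frac{x}{x^2+N^2}=\int_{\mathbb R}\frac{\Phi'(xv)}{1+v^2}\,dv.$$
This decreases strictly from $\chi'(0+)=\pi\Phi'(0)=\kappa$. Thus $j(x)=|x|-c\chi(x)$ is even and convex, vanishes at $0$, and is positive elsewhere.

On $\{\nu<\zeta\}$, the strong Markov property shows that $\zeta-\nu$ has conditional mean $\chi(X_\nu)$. On $\{\nu\ge\zeta\}$, we have $c\nu+|X_\nu|\ge c\zeta$. Therefore
$$\Gamma(\nu)-cE\zeta\ge E[j(X_\nu);\,\nu<\zeta]. \tag{12}$$

*Step 2: $\Gamma(\nu_k)\to cE\zeta$.* The process $X$ is continuous and takes negative values immediately after $\zeta$. Hence $\nu_k\to\zeta$ and $X_{\nu_k}\to0$ almost surely. To dominate these variables, let $\bar\nu$ be the first integer $i$ with $X_i\le0$. Then $\nu_k\le\bar\nu$ for every $k$.

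Given $X_i=x>0$, the variable $X_{i+1}$ is distributed as $x/e+bN$, with $b=\sqrt{1-e^{-2}}$. Thus
$$E[1+X_{i+1};\,X_{i+1}>0\mid X_i=x]\le\frac12+\frac{x}{eb\sqrt{2\pi}}+\frac xe+\frac b{\sqrt{2\pi}}\le0.9(1+x).$$
Iteration gives $\Pr[\bar\nu>i]\le2(0.9)^i$. By Doob's inequality, $E\sup_{i\le u\le i+1}X_u^2$ is bounded in $i$. Summing over $i$ with the Cauchy–Schwarz inequality shows that $c\bar\nu+\sup_{u\le\bar\nu}|X_u|$ is integrable. Dominated convergence now applies.

*Step 3: Every good policy waits too long.* Suppose $E_\mu[r]\ge E_{\mu_0}[r]$. By (11), (12) and Step 2,
$$E[j(X_\nu);\,\nu<\zeta]\le e_k:=\Gamma(\nu_k)-cE\zeta+1/k\longrightarrow0 .$$
For any $\eta>0$, the convexity of $j$ gives $\chi(x)\le\kappa|x|\le\kappa\eta\,(1+j(x)/j(\eta))$. Hence
$$E(\zeta-\nu)^+=E[\chi(X_\nu);\,\nu<\zeta]\le\kappa\eta\,\big(1+e_k/j(\eta)\big).$$
Since $\eta$ is arbitrary, $E(\zeta-\nu)^+\to0$ uniformly over these policies.

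If $\nu>\kappa K$, then $Y^{t_*}<0$, and (10) shows that $\phi$ is violated. So for every $\eta>0$,
$$\delta(\mu)\ge\Pr[\zeta>\kappa K+\eta]-E(\zeta-\nu)^+/\eta .$$
Put $\theta=ce^{-\kappa K}=ce^{-1-\kappa\rho}<0.3$. Letting $k\to\infty$ and then $\eta\downarrow0$, and taking infima over the policies in part 2, we obtain
$$\liminf_{k\to\infty}\,\inf_\mu\delta(\mu)\ge\Pr[\zeta>\kappa K]\ge\Pr[|N|<\theta]\ge c\,\theta e^{-\theta^2/2}>0.22\,e^{-\kappa\rho}.$$
This proves part 2 for large $k$. ∎

The optimal policy fails because it treats lost margin as a sunk cost. Waiting remains profitable on average however long the vehicle has already waited, and the waiting time has an exponential tail.

The table evaluates the worst cases (1) and (8) over systems with $\rho^*\ge\rho$.

| $\rho/\sigma$ | Worst $\delta(\mu_{mp})$ | Worst $\delta(\mu_{mr})$ lies between |
|---|---|---|
| 3 | $1.4\times10^{-3}$ | $4.6\times10^{-3}$ and $5.3\times10^{-2}$ |
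| 5 | $2.9\times10^{-7}$ | $3.7\times10^{-4}$ and $4.3\times10^{-3}$ |
| 7 | $1.3\times10^{-12}$ | $3.0\times10^{-5}$ and $3.5\times10^{-4}$ |

## VIII. Conclusions and Future Work

We have shown that maximizing expected robustness enforces an STL specification with a violation probability that decays exponentially in $\rho^*/\sigma$, at the sharp rate $\sqrt{\pi/2}$. The same value of $\rho^*$ always allows a Gaussian rate, which a bonus for satisfaction recovers at little cost.

Several questions remain. We have not found the best constant between $1/5$ and $9/4$, or the shortest horizon that Proposition 7 needs. We do not claim that the tradeoff in Proposition 5 is optimal. Finally, $\varepsilon(\mu)$ is measured against policies that observe the full state, and it would be useful to know which partitions and learning algorithms make it small.
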